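# RECORD LENGTH REQUIRED FOR SEPARATION OF PARAUNITARY MIXTURES OF NON-LINEAR SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many samples are needed to separate a convolutive mixture of temporally dependent sources up to all-pass filtering. The number of sources is fixed and the mixing filter is paraunitary with $M$ taps. The sources are white, with dependence range $L\ge M$ and bounded cumulant operators up to order eight, and all but at most one have a non-degenerate trispectrum. Uniformly over this class, separation from $T$ samples is possible if and only if $T\gg M^{1/2}L^{3/2}$, whereas estimating the trispectra takes of order $L^3$ samples. Once $T$ exceeds the threshold by a factor of order $\log 2M$, the minimax crosstalk is of order $M/T+ML^3/T^2$. It is attained in polynomial time by an algorithm derived from a frequency-domain contrast.

## 1. INTRODUCTION

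Convolutive mixtures of non-i.i.d., possibly non-linear, sources can be separated by maximizing the trispectral contrasts of Pesquet, Chen and Petropulu [1], further developed in [2]. The contrast property concerns exact trispectra. However, the trispectrum of a source with memory $L$ has of order $L^3$ unknown coefficients, and $L$ may be large, for instance at the output of a channel encoder. Must the record be long enough to learn these coefficients before the sources can be separated?

We show that a much shorter record suffices, and we find its length. For paraunitary filters with $M\le L$ taps, under the assumptions of Section 2, the relevant quantity is

$$r\triangleq\frac MT+\frac{ML^3}{T^2}.\tag{1}$$

Every separator, whatever statistics it uses, has worst-case crosstalk at least of order $\min(1,r)$. Maximizing a suitable estimate of the contrast succeeds as soon as $r\to0$. A polynomial-time method attains the order $r$ when $r\log^2(2M)$ is small.

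Finite records are studied in [1, 2] by simulation. Minimax rates are known for instantaneous mixtures with independent samples [3], and polynomial sufficient sample sizes for multichannel deconvolution of sparse i.i.d. inputs [4]. We know of no matching bounds for convolutive mixtures of dependent sources. Savings of a square root in a nuisance dimension occur in other settings, such as singular subspace estimation [5], where the rate has the form (1), and the estimation of explained variance [6]. Our algorithm combines the commutator method of Maehara and Murota [7] with a power iteration on fresh samples [8].

Section 2 sets out the model. Section 3 expresses the contrast through a quadratic form and estimates that form. Section 4 constructs the least favorable sources. The main results and some particular cases are given in Section 5.

## 2. PROBLEM STATEMENT

We observe $T$ consecutive samples of the prewhitened mixture of $N\ge2$ real or complex sources

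$$\mathbf x(n)=\sum_{k=0}^{M-1}\mathbf w(k)\mathbf s(n-k)+\mathbf b(n).$$

Frequency integrals are taken over $[0,2\pi)$ with total mass one. An *unfolding* of an array is a matrix obtained by dividing its indices into two nonempty groups. Its norm is the $\ell^2$ operator norm. Put

$$c_j(n_1,n_2,n_3,n_4)\triangleq\mathrm{Cum}[s_j(n_1),s_j^*(n_2),s_j(n_3),s_j^*(n_4)],$$

$$K_j(\omega,\omega')\triangleq\sum_{n_3}\Big|\sum_{n_1,n_2}c_j(n_1,n_2,n_3,0)e^{-\imath(n_1\omega-n_2\omega')}\Big|^2 .\tag{2}$$

Thus $K_j$ is the squared modulus of the trispectrum integrated over one frequency. Our assumptions are as follows.

**A1.** The sources are mutually independent, stationary, zero-mean and white, with unit variance and finite eighth moments. They have memory $L$, meaning that $(s_j(n))_{n\le0}$ and $(s_j(n))_{n>L}$ are independent.

**A2.** $\mathbf W(\omega)\triangleq\sum_k\mathbf w(k)e^{-\imath k\omega}$ is unitary for all $\omega$, and $1\le M\le L$.

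**A3.** For each source, all unfoldings of its cumulant arrays of orders 2 to 8, with any pattern of conjugations, have norm at most $B$.

**A4.** The noise is stationary, Gaussian, zero-mean and independent of the sources. It has memory $L$ and a possibly unknown spectral density bounded by $B\mathbf I$.

**A5.** For at least $N-1$ sources and every real $a\in L^2$ with $\int a=0$,

$$\iint K_j(\omega,\omega')\big(a(\omega)-a(\omega')\big)^2\ge\gamma\int a^2 ,\qquad\text{where }\gamma>0.$$

Assumption A5 holds if $K_j\ge\gamma/2$. It is a quantitative counterpart of Assumption A5' in [1], which asks that $K_j>0$ almost everywhere.

To interpret A3, let $F$ be an array invariant under a common shift of its time indices. Inner products of such arrays are computed with any one time index frozen. In an unfolding, describe each group of times by one of them and the offsets of the others. The unfolding then becomes a convolution with a matrix-valued frequency response. Bounding this response by its Hilbert–Schmidt norm gives

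$$\|\text{unfolding of }F\|^2\le\sup_\nu\sum_k\langle F,F_k\rangle e^{\imath k\nu},\tag{3}$$

where $F_k$ is $F$ with the times of one group shifted by $k$. By Parseval's equality, the sum is the mean squared modulus of the Fourier transform of $F$ on a slice. Hence A3 holds whenever the polyspectra of orders 2 to 8 are bounded by $B$.

A *separator* is a unitary-valued estimate $\widehat{\mathbf W}(\omega)$ computed from the record. It may be randomized and may use $M,L,B,\gamma$. Its output $\mathbf y$ is $\mathbf x$ filtered by $\widehat{\mathbf W}^H$. With $\widetilde{\mathbf W}=\widehat{\mathbf W}^H\mathbf W$ and $P_{ij}=\int|\widetilde W_{ij}|^2$, its *crosstalk* is

$$\chi\triangleq\min_\pi\sum_j\big(1-P_{\pi(j)j}\big),$$

where $\pi$ runs over permutations. It vanishes exactly for the type-II solutions of [1], which recover the sources up to order and all-pass filtering.

We fix $\delta\in(0,1)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $N,B,\gamma,\delta$. The constants $\kappa_1,\dots,\kappa_4$ are of the same kind.

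## 3. A COMMUTATION CRITERION

Let $\mathcal H$ be the Hilbert space of shift-invariant arrays $F_{i_1i_2i_3i_4}(n_1,n_2,n_3,n_4)$. It contains

$$\mathbf C\triangleq\big(\mathrm{Cum}[x_{i_1}(n_1),x^*_{i_2}(n_2),x_{i_3}(n_3),x^*_{i_4}(n_4)]\big).$$

Transforming in $(n_1,n_2)$ as in (2) turns $\mathbf F\in\mathcal H$ into a family of matrices $\mathbf F(\omega,\omega')$ with indices $(i_1,i_2)$. For a matrix trigonometric polynomial $\mathbf A$, let $\mathbf{AF}$ and $\mathbf{FA}$ correspond to $\mathbf A(\omega)\mathbf F(\omega,\omega')$ and $\mathbf F(\omega,\omega')\mathbf A(\omega')$. Write $\|\mathbf A\|^2=\int\|\mathbf A(\omega)\|_F^2$, and let $\|\mathbf A\|_\infty$ be the supremum of the operator norm. If $\mathbf A$ is Hermitian-valued, the map $\mathbf F\mapsto[\mathbf A,\mathbf F]=\mathbf{AF}-\mathbf{FA}$ is self-adjoint, with norm at most $2\|\mathbf A\|_\infty$.

Let $\mathcal V$ be the real space of Hermitian-valued trigonometric polynomials of degree less than $M$ with constant trace. Its dimension $d$ satisfies $M\le d\le2N^2M$. Multiplying constant matrices by sines and cosines gives an orthonormal basis with $\|\cdot\|_\infty\le\sqrt2$, which we use throughout.

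The projectors $\mathbf Q_j(\omega)$ onto the columns of $\mathbf W(\omega)$ are orthonormal elements of $\mathcal V$. Let $\Pi$ be the orthogonal projection onto their span, and define $\widehat{\mathbf Q}_i$ from $\widehat{\mathbf W}$ in the same way. We shall use the bilinear form

$$\mathcal L(\mathbf A,\mathbf A')\triangleq\mathrm{Re}\,\langle[\mathbf A,\mathbf C],[\mathbf A',\mathbf C]\rangle .$$

Up to normalization, the fully integrated contrast of [1] is

$$\mathcal I=\sum_{i,l_1,l_2}\sum_{\tau_1,\tau_2,\tau_3}\big|\mathrm{Cum}[y_i(0),y_i^*(\tau_1),y_{l_1}(\tau_2),y_{l_2}^*(\tau_3)]\big|^2=\sum_i\|\widehat{\mathbf Q}_i\mathbf C\widehat{\mathbf Q}_i\|^2 .$$

The blocks $\widehat{\mathbf Q}_i\mathbf C\widehat{\mathbf Q}_k$ are orthogonal, so

$$\mathcal I=\|\mathbf C\|^2-\tfrac12\sum_i\mathcal L(\widehat{\mathbf Q}_i,\widehat{\mathbf Q}_i).\tag{4}$$

**Lemma 1** *Assume A1–A5. For every matrix trigonometric polynomial $\mathbf A$, both $\|\mathbf{AC}\|$ and $\|\mathbf{CA}\|$ are at most $B\|\mathbf A\|$. For $\mathbf A\in\mathcal V$,*

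$$\frac{\gamma}{2N}\|\mathbf A-\Pi\mathbf A\|^2\le\mathcal L(\mathbf A,\mathbf A)\le4B^2\|\mathbf A-\Pi\mathbf A\|^2.\tag{5}$$

*Proof.* The noise does not contribute to $\mathbf C$. Undoing the mixing in the four arguments is an isometry of $\mathcal H$. It replaces $\mathbf C$ by the cumulant array of the sources, and $\mathbf A$ by $\widetilde{\mathbf A}=\mathbf W^H\mathbf{AW}$. Thus $\|\mathbf{AC}\|^2=\sum_{i,j}\|\widetilde A_{ij}c_j\|^2$. With $n_1$ frozen, $\widetilde A_{ij}c_j$ is an unfolding of $c_j$ applied to the coefficients of $\widetilde A_{ij}$. Hence A3 gives the bound on $\mathbf{AC}$, and likewise on $\mathbf{CA}$.

For $\mathbf A\in\mathcal V$, the same isometry gives

$$\mathcal L(\mathbf A,\mathbf A)=\sum_j\iint K_j\Big\{\big(\widetilde A_{jj}(\omega)-\widetilde A_{jj}(\omega')\big)^2+\sum_{i\ne j}\big(|\widetilde A_{ij}(\omega)|^2+|\widetilde A_{ij}(\omega')|^2\big)\Big\}.$$

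In particular $[\mathbf Q_j,\mathbf C]=0$, and the upper bound in (5) follows.

For the lower bound, note that

$$\|\mathbf A-\Pi\mathbf A\|^2=\sum_{i\neq j}\|\widetilde A_{ij}\|^2+\sum_j\mathrm{Var}(\widetilde A_{jj}),$$

the variance being taken over frequency. Let $j$ satisfy A5 and let $i\ne j$. Choose a real zero-mean $a$ with $|a|=|\widetilde A_{ij}|$, by changing sign at a suitable frequency. The $(i,j)$ term of $\mathcal L(\mathbf A,\mathbf A)$ is then at least $\frac\gamma2\|\widetilde A_{ij}\|^2$. Every pair of distinct indices contains such a $j$, so the off-diagonal terms total at least $\frac\gamma4\sum_{i\ne j}\|\widetilde A_{ij}\|^2$.

As the trace is constant, any one variance is at most $N-1$ times the sum of the others. By A5, the diagonal terms therefore total at least $\frac\gamma N\sum_j\mathrm{Var}(\widetilde A_{jj})$. □

We estimate $\mathbf C$ by Good's formula [9]. Take four segments $\mathbf x^{(0)},\dots,\mathbf x^{(3)}$ of the record, each indexed from $1-6L$ to $n+6L$ and followed by $2L$ unused samples. They are independent and occupy $4(n+14L)$ samples. Put $\mathbf z=\sum_k\imath^k\mathbf x^{(k)}$, $\mathbf z'=\sum_k\imath^k(\mathbf x^{(k)})^*$ and

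$$\widehat C_{i_1i_2i_3i_4}(n_1,n_2,n_3,0)\triangleq\frac1{4n}\sum_{t=1}^nz_{i_1}(t+n_1)z'_{i_2}(t+n_2)z_{i_3}(t+n_3)z'_{i_4}(t)$$

for $|n_1|,|n_2|,|n_3|\le6L$. The other entries, where $\mathbf C$ vanishes, are set to zero. We call $\widehat{\mathbf C}$ an *estimate of size $n$*. From two such estimates on disjoint parts of the record, form

$$\widehat{\mathcal L}(\mathbf A,\mathbf A')\triangleq\mathrm{Re}\,\langle[\mathbf A,\widehat{\mathbf C}],[\mathbf A',\widehat{\mathbf C}']\rangle.$$

**Lemma 2** *Under A1–A5, $\widehat{\mathbf C}$ and $\widehat{\mathcal L}$ are unbiased. Let $\mathbf E=\widehat{\mathbf C}-\mathbf C$. For $\mathbf F\in\mathcal H$ and $\mathbf A,\mathbf A'\in\mathcal V$ with $\|\mathbf A'\|_\infty\le2$,*

$$\mathbb E|\langle\mathbf E,\mathbf F\rangle|^2\lesssim\|\mathbf F\|^2/n,\tag{6}$$

$$\mathbb E|\langle[\mathbf A,\mathbf E],[\mathbf A',\mathbf C]\rangle|^2\lesssim\|\mathbf A\|^2/n,\tag{7}$$

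$$\mathrm{Var}\,\widehat{\mathcal L}(\mathbf A,\mathbf A')\lesssim\Big(\frac1n+\frac{L^3}{n^2}\Big)\|\mathbf A\|^2.\tag{8}$$

*Proof.* Consider a joint cumulant of $p$ entries of $\mathbf z,\mathbf z'$ and $q$ conjugated entries. It equals $\sum_{k=0}^3\imath^{k(p-q)}$ times a cumulant of $\mathbf x$, so it vanishes unless $p\equiv q \pmod 4$. The moment–cumulant formula now shows that $\widehat{\mathbf C}$ is unbiased. By independence, so is $\widehat{\mathcal L}$.

The variable $\langle\widehat{\mathbf C},\mathbf F\rangle$ is a linear combination of fourfold products, with coefficients of squared $\ell^2$ norm at most $\|\mathbf F\|^2/(16n)$. The covariance of two products is a sum over those partitions of the eight factors in which some block meets both products. By the congruence, each block of a nonzero term takes the same positive number of factors from each product. Each partition therefore contributes a tensor product of unfoldings of cumulants of $\mathbf x$, times a bounded constant. These unfoldings have norm at most $2B$ by A2–A4. This proves (6).

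The inner product in (7) equals $\langle\mathbf E,[\mathbf A,[\mathbf A',\mathbf C]]\rangle$. By Lemma 1, each of the four terms of the double commutator has norm at most $2B\|\mathbf A\|$. So (7) follows from (6).

Finally, with $\mathbf E'=\widehat{\mathbf C}'-\mathbf C$, the error of $\widehat{\mathcal L}$ is the real part of

$$\langle[\mathbf A,\mathbf E],[\mathbf A',\mathbf C]\rangle+\langle[\mathbf A',[\mathbf A,\widehat{\mathbf C}]],\mathbf E'\rangle .$$

Conditioning on $\widehat{\mathbf C}$ and using (6), the second term has mean square $\lesssim\mathbb E\|[\mathbf A,\widehat{\mathbf C}]\|^2/n$. Up to shifts, $[\mathbf A,\mathbf E]$ has $\lesssim L^3$ nonzero entries, each of the form $\langle\mathbf E,\mathbf F\rangle$ with $\|\mathbf F\|\le2\|\mathbf A\|$. Hence $\mathbb E\|[\mathbf A,\widehat{\mathbf C}]\|^2\lesssim(1+L^3/n)\|\mathbf A\|^2$, which gives (8). □

## 4. SOURCES THAT RESEMBLE GAUSSIAN NOISE

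The sources in our lower bounds are real and have the form

$$s=(v+\sqrt7\,g)/\sqrt8,\tag{9}$$

where $g$ is standard white Gaussian noise independent of $v$. We first show that a rotation of $s$ is hard to detect when $v$ is close to Gaussian. The proof lets the rotation act on the noise as well, a device familiar from noisy interferometry [10].

**Lemma 3** *Suppose that a real random vector $v$ can be coupled with a standard Gaussian vector at mean squared distance at most $D^2$. Define $s$ by (9). For every real skew-symmetric $\mathbf X$, the laws of $s$ and $e^{\mathbf X}s$ are within $D\|\mathbf X\|_{\rm op}$ in total variation.*

*Proof.* Let $H(t)$ and $\mathcal F(t)$ be the relative entropy and relative Fisher information of $v_t=e^{-t}v+\sqrt{1-e^{-2t}}\,g$ with respect to the standard Gaussian law. We use the standard facts that $H'=-\mathcal F$ and that $\mathcal F$ is nonincreasing [11]. At $t_0=\frac12\log2$, the coupling and the joint convexity of relative entropy give $H(t_0)\le D^2/2$. Hence $\mathcal F(2t_0)\le D^2/\log2$. If $\psi^2$ is the relative density of $y=v_{2t_0}$, the Gaussian mean of $|\nabla\psi|^2$ is $\mathcal F(2t_0)/4\le D^2$.

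In law, $s=(y+g')/\sqrt2$ with $g'$ standard Gaussian and independent of $y$. The flow $\dot y=\mathbf Xg'$, $\dot g'=\mathbf Xy$ preserves the product Gaussian measure, and at time one it sends $s$ to $e^{\mathbf X}s$. The square root of the relative density of $(y,g')$ is $\psi(y)$. Under the flow it moves in Gaussian $L^2$ at speed

$$\|\langle\nabla\psi(y),\mathbf Xg'\rangle\|_{L^2}\le D\|\mathbf X\|_{\rm op}.$$

Total variation is at most the $L^2$ distance between square roots of densities, and it cannot increase on passing from $(y,g')$ to $s$. □

We now build $v$ from a random cubic Volterra filter. For $L\ge4$, let $\ell=\lfloor L/4\rfloor$ and $\mathcal T_k=\{k\ell+1,\dots,(k+1)\ell\}$. Let $J(\tau)$ be i.i.d. $\mathcal N(0,\ell^{-3})$ on $\mathcal T_1\times\mathcal T_2\times\mathcal T_3$ and zero elsewhere. Take an independent standard white Gaussian sequence $u$, and set $\xi=\mathrm{sign}\,u$,

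$$f(n)\triangleq\sum_\tau J(\tau)\,\xi(n-\tau_1)\xi(n-\tau_2)\xi(n-\tau_3),\qquad R(\sigma)\triangleq\sum_\tau J(\tau)J(\tau+\sigma).$$

Given $J$, the process $f$ is uncorrelated with $u$ and has spectrum $S(\omega)=\sum_kR(k,k,k)e^{-\imath k\omega}$. Define also

$$\bar J(\tau)\triangleq J(\tau_1,\tau_2,\tau_3)+J(\tau_2,\tau_1,\tau_3),\qquad \bar K(\omega,\omega')\triangleq\sum_{\tau_3}\Big|\sum_{\tau_1,\tau_2}\bar J(\tau)e^{\imath(\tau_1\omega-\tau_2\omega')}\Big|^2.$$

Call $J$ *regular* if, for every nonzero $\epsilon\in\{0,1\}^3$,

$$|R(0)-1|+\sum_{k\ne0}|R(k\epsilon)|\le\tfrac14,\qquad\text{and}\qquad\iint\big(\bar K-2R(0)\big)^2\le1.\tag{10}$$

For an absolute constant $\beta\in(0,\frac14]$ chosen below, let

$$v\triangleq(u+\beta f+\zeta)/\sqrt3.\tag{11}$$

Here $\zeta$ is an independent standard white Gaussian sequence $g_2$, filtered by $(2-\beta^2S)^{1/2}$ if $J$ is regular and multiplied by $(2-\beta^2)^{1/2}$ otherwise.

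**Lemma 4** *There are absolute constants $\beta,B_0,\gamma_0>0$ such that:*

*(a) $J$ is regular with probability tending to one as $L\to\infty$.*

*(b) Given any regular $J$, the source defined by (9) and (11) satisfies A1, A3 and A5 with $B=B_0$ and $\gamma=\gamma_0$.*

*(c) With $J$ random and $T\ge L$, any $T$ consecutive samples of $v$ can be coupled with a standard Gaussian vector at mean squared distance $O(T^2/L^3)$.*

*Proof.* (a) We have $\mathbb E(R(0)-1)^2=2\ell^{-3}$, and $\mathbb ER(\sigma)^2\le\ell^{-3}$ for $\sigma\ne0$. The first expression in (10) thus has mean $O(\ell^{-1/2})$. The Fourier coefficients of $\bar K$ are

$$R(k,k',0)+R(k',k,0)+R'(k,k')+R'(-k,-k'),\tag{12}$$

where $R'(k,k')=\sum_\tau J(\tau)J(\tau_2+k',\tau_1+k,\tau_3)$. This Gaussian quadratic form vanishes if $kk'=0$ and has variance at most $2\ell^{-3}$. Its mean is zero unless $k+k'=0$, and is then at most $1/\ell$. Only $|k|,|k'|\le2\ell$ contribute, so the second expression in (10) has mean $O(1/\ell)$. Markov's inequality proves (a).

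(b) The spectra of $u$, $\beta f$ and $\zeta$ sum to 3, and the memory is at most $4\ell$. This gives A1. The cumulants of $s$ of order $k\ge3$ are $24^{-k/2}$ times those of $u+\beta f$. We bound their unfoldings by a graph argument in the manner of [12].

Expand by multilinearity, so that each argument is $u$ or $f$. By the Leonov–Shiryaev formula [13], a cumulant of products is a sum of products of block cumulants, over those partitions of the factors that connect all arguments. The pairs $(u(n),\xi(n))$ are centered and i.i.d. Hence a block cumulant is a bounded constant times the indicator that all its times coincide. In a nonzero term, every block has at least two factors, and these belong to different arguments.

Up to a bounded constant, each term is therefore a contraction along a connected bipartite graph of arguments and blocks. A block or an argument $u$ carries an equality indicator, whose unfoldings have norm one. An argument $f$ carries the array $J(n-m_1,n-m_2,n-m_3)$, whose unfoldings have squared norm at most $5/4$ by (3) and (10).

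Given an unfolding of the cumulant, add two adjacent terminal vertices, each joined to one group of arguments. The enlarged graph stays connected when any one vertex is deleted. For a terminal, this holds because the original graph is connected. For any other vertex, every remaining argument still meets a terminal, and every remaining block still meets an argument.

By the $st$-numbering theorem [14], the vertices of such a graph can be ordered from one terminal to the other so that every other vertex has both an earlier and a later neighbor. Contracting in this order writes the term as a product of unfoldings of the vertex arrays, each tensored with an identity. Since $k\le8$, the number of terms and their norms are bounded by absolute constants. This proves A3.

The same expansion writes the fourth-order cumulant of $s$ as

$$c=24^{-2}\big(\beta c^{(1)}+\beta^2c^{(2)}\big),\tag{13}$$

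where $c^{(1)}$ collects the terms with exactly one argument $f$. The unfoldings of $c^{(2)}$ are bounded by an absolute constant $B_1\ge1$ for all $\beta\le1$. Put $\mu=\mathbb E|u(0)|$ and choose $\beta=\mu^3/(4B_1)$.

If $n_4-n_3\in\mathcal T_3$, the argument $f$ in $c^{(1)}$ must be the fourth one. Indeed, the first two positions force $|n_4-n_3|<3\ell$, and the third forces $n_4<n_3$. Each factor $\xi$ is then paired with one $u$, so

$$c^{(1)}(-\tau_1,-\tau_2,-\tau_3,0)=\mu^3\bar J(\tau),\qquad\tau_3\in\mathcal T_3.\tag{14}$$

By (10) and (12), both marginals of $\bar K$ are at least $3/2$. For real zero-mean $a$, it follows that

$$\iint\bar K\big(a(\omega)-a(\omega')\big)^2\ge3\|a\|^2-2\iint\big(\bar K-2R(0)\big)a(\omega)a(\omega')\ge\|a\|^2 .$$

Thus $\|[a,c^{(1)}]\|\ge\mu^3\|a\|$, while $\|[a,c^{(2)}]\|\le2B_1\|a\|$ as in Lemma 1. We obtain $\|[a,c]\|\ge24^{-2}\beta\mu^3\|a\|/2$. The square of the left side is the double integral in A5, which proves (b).

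(c) Given $u$, the vector of $T$ samples of $f$ is centered Gaussian with covariance

$$G_{nn'}=\prod_{k=1}^3\Big(\frac1\ell\sum_{t\in\mathcal T_k}\xi(n-t)\xi(n'-t)\Big).$$

We have $G_{nn}=1$. For fixed $n\ne n'$, the summands are independent uniform signs, so $\mathbb EG_{nn'}^2=\ell^{-3}$. On an enlarged probability space, write $f=\mathbf G^{1/2}g_1$ with $g_1$ standard Gaussian and independent of $(u,g_2)$. Then

$$\mathbb E|f-g_1|^2=\mathbb E\|\mathbf G^{1/2}-\mathbf I\|_F^2\le\mathbb E\|\mathbf G-\mathbf I\|_F^2\le T^2\ell^{-3}.$$

Moreover,

$$\mathbb E|\zeta-(2-\beta^2)^{1/2}g_2|^2\le T\,\mathbb E\!\int(S-1)^2\le2T\ell^{-2}.$$

The vector $(u+\beta g_1+(2-\beta^2)^{1/2}g_2)/\sqrt3$ is standard Gaussian and provides the coupling. □

We also use (9) with $v$ a sequence of i.i.d. uniform signs. Coupling each sign with a Gaussian variable of that sign gives $D^2\le T$. This source is i.i.d. with fourth cumulant $-1/32$. We adjust $B_0$ and $\gamma_0$ so that it too satisfies A3 and A5.

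## 5. BOUNDS ON THE CROSSTALK

### 5.1. Main results

We begin with the lower bound, which follows the coordinatewise scheme of Assouad's method [15].

**Proposition 1** *Let $B\ge B_0$ and $\gamma\le\gamma_0$. For all $T$, all $M\le L$ and every separator, there is a real noiseless model satisfying A1–A5 for which*

$$\Pr\big(\chi\ge\kappa_1\min(1,r)\big)\ge1-\delta.$$

*Proof.* We may assume $T\ge L$, since $r\ge1$ for $T\le L$ and extra samples can be ignored. Draw the $N$ sources independently from one of the two constructions of Section 4. The record depends on $T'=T+M-1\le2T$ samples of each source. Let $D$ be the constant of Lemma 3 for the vector of all these samples.

We mix the first two sources by a lossless lattice and leave the others unchanged. With $z=e^{-\imath\omega}$ and $\boldsymbol\Lambda=\mathrm{diag}(1,z)$, put

$$\mathbf X_k=\begin{pmatrix}0&-z^{-k}\\z^k&0\end{pmatrix},\qquad\mathbf V_k=e^{\theta_0\mathbf X_0}\cdots e^{\theta_{k-1}\mathbf X_{k-1}},\qquad\mathbf W=\mathbf V_M\boldsymbol\Lambda^{M-1}.$$

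Since $\mathbf X_k=\boldsymbol\Lambda^k\mathbf X_0\boldsymbol\Lambda^{-k}$, the filter $\mathbf W$ consists of $M$ rotations separated by delays $\boldsymbol\Lambda$, and A2 holds. Let the angles be independent and uniform on $[-h,h]$, where

$$h=\min\Big(\frac\alpha D,\frac1{24\sqrt M}\Big),\qquad\alpha=\frac\delta{12N}.$$

Replace $z$ by the cyclic shift on $\mathbb R^{T'}$. Then $\mathbf W$ becomes an orthogonal matrix and the record is a subvector of $\mathbf{Ws}$. Changing $\theta_k$ from $0$ to $t$ multiplies $\mathbf W$ on the right by $e^{t\mathbf X}$, with $\mathbf X$ skew-symmetric of norm one. By Lemma 3, for $|t|\le h$ this changes the law of the record by at most $\alpha$ in total variation.

We next show that each angle has a definite effect on $\mathbf Q_1$. The matrix $\mathbf V_k(\omega)$ lies in $SU(2)$, and its $(1,1)$ entry has mean $\prod_{j<k}\cos\theta_j$. Therefore

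$$\|\mathbf V_k-\mathbf I\|^2=4\Big(1-\prod_{j<k}\cos\theta_j\Big)\le2Mh^2\le16^{-2}.$$

So $\mathbf V_k\mathbf X_k\mathbf V_k^H$ is within $1/8$ of $\mathbf X_k$, and $\mathbf Q_1$ is within $1/8$ of $\mathrm{diag}(1,0)$, in the norm $\|\cdot\|$. It follows that

$$\partial\mathbf Q_1/\partial\theta_k=[\mathbf V_k\mathbf X_k\mathbf V_k^H,\mathbf Q_1]$$

is within $1/2$ of $[\mathbf X_k,\mathrm{diag}(1,0)]$, whose $(2,1)$ entry is $z^k$. If $\varphi_k$ is the real coefficient of $z^k$ in $(\mathbf Q_1)_{21}$, we conclude that $\partial\varphi_k/\partial\theta_k\ge1/2$.

Fix an output $i$, and let $\widehat\varphi_k$ be the real part of the corresponding coefficient of $\widehat{\mathbf Q}_i$. Condition on all angles except $\theta_k$. For any given number, the values of $\theta_k$ that put $\varphi_k$ within $\alpha h$ of it have probability at most $2\alpha$. Comparing with a record generated at $\theta_k=0$ gives

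$$\Pr(|\widehat\varphi_k-\varphi_k|\le\alpha h)\le3\alpha.$$

By Markov's inequality, this event occurs for at least half of the indices $k$ with probability at most $6\alpha$. Hence, with probability at least $1-\delta/2$, every $i$ satisfies

$$2(1-P_{i1})=\|\widehat{\mathbf Q}_i-\mathbf Q_1\|^2\ge M\alpha^2h^2/2,$$

and then $\chi\gtrsim\min(1,M/D^2)$.

Choose $L_0$ so that, for $L\ge L_0$, all $N$ arrays $J$ are regular with probability at least $1-\delta/2$. If $L\ge L_0$ and $T\le L^3$, use the Volterra sources, for which $M/D^2\gtrsim ML^3/T^2\ge r/2$. Otherwise use the i.i.d. sources, for which $M/D^2\gtrsim M/T\gtrsim r$. By averaging, some admissible model has the stated property. □

We now describe a separator that attains this bound. Put

$$\lambda=\frac{\gamma}{16NB^2},\qquad m=\Big\lceil\frac1\lambda\log\frac dr\Big\rceil,\qquad n_k=\Big\lceil\frac T{96}\Big(\frac1m+\frac1{(m+1-k)^2}\Big)\Big\rceil .$$

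1. Draw a standard Gaussian element $\mathbf A_0$ of $\mathcal V$.
2. For $k=1,\dots,m$, build $\widehat{\mathcal L}_k$ from two fresh estimates of size $n_k$. View it as an operator on $\mathcal V$ through $\langle\widehat{\mathcal L}_k\mathbf A,\mathbf A'\rangle=\widehat{\mathcal L}_k(\mathbf A,\mathbf A')$, and set
$$\mathbf A_k=\mathbf A_{k-1}-\widehat{\mathcal L}_k\mathbf A_{k-1}/(4B^2).$$
3. Take as columns of $\widehat{\mathbf W}(\omega)$ orthonormal eigenvectors of $\mathbf A_m(\omega)$, sorted by decreasing eigenvalue.

The sorting in Step 3 resolves the frequency-dependent permutation ambiguity.

**Proposition 2** *Assume A1–A5 and $T\ge\kappa_2M^{1/2}L^{3/2}\log(2M)$. Then $\mathbf A_m$ is computed with a number of arithmetic operations polynomial in $T$, and*

$$\Pr(\chi\le\kappa_3r)\ge1-\delta.$$

*Proof.* We have $r\log^2(2M)\lesssim1/\kappa_2$ and $m\lesssim\log(2M)+\log(1/r)$. Taking $\kappa_2$ large therefore makes

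$$\varepsilon\triangleq rm^2+rm^3/M$$

as small as we wish, uniformly in $M,L,T$. The algorithm uses at most $T/4+120Lm$ samples, which is less than $T$ because $L\le T\sqrt r$. All arrays involved have size polynomial in $T$, which gives the operation count.

Write $\mathbf A_k=(\mathrm{Id}-\mathcal L/(4B^2))\mathbf A_{k-1}+\mathbf Z_k$. Given the past, $\mathbf Z_k$ has zero mean. Apply (8) with $\mathbf A'$ running first over the basis of $\mathcal V$ and then over the $\mathbf Q_j$. This yields

$$\mathbb E\|\mathbf Z_k\|^2\le\sigma_k\,\mathbb E\|\mathbf A_{k-1}\|^2,\qquad\mathbb E\|\Pi\mathbf Z_k\|^2\le\frac Nd\sigma_k\,\mathbb E\|\mathbf A_{k-1}\|^2,$$

with $\sigma_k\lesssim r\min\big(m^2,(m+1-k)^4\big)$. In particular, we may assume $\sigma\triangleq\max_k\sigma_k\le\lambda$.

Let $p_k=\mathbb E\|\Pi\mathbf A_k\|^2$ and $q_k=\mathbb E\|\mathbf A_k-\Pi\mathbf A_k\|^2$, so that $p_0=N$ and $q_0\le d$. By (5), $\mathcal L/(4B^2)$ vanishes on the range of $\Pi$ and has spectrum in $[2\lambda,1]$ on its orthogonal complement. Hence

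$$p_k\le p_{k-1}+\frac Nd\sigma_k(p_{k-1}+q_{k-1}),\qquad q_k\le(1-\lambda)q_{k-1}+\sigma_kp_{k-1}.$$

As long as $p_0,\dots,p_{k-1}\le2N$, these inequalities give

$$q_k\le d(1-\lambda)^k+2N\sum_{j\le k}\sigma_j(1-\lambda)^{k-j}\le d(1-\lambda)^k+2N,\tag{15}$$

$$p_k-N\le\frac{N\sigma}d\Big(\frac d\lambda+4Nm\Big)\lesssim\varepsilon .$$

For small $\varepsilon$, induction shows that both bounds hold up to $k=m$. The first inequality in (15) then yields

$$q_m\lesssim r+r\sum_{j\ge1}j^4(1-\lambda)^{j-1}\lesssim r.$$

Since $\Pi\mathbf A_k$ is a martingale, we also have $\mathbb E\|\Pi\mathbf A_m-\Pi\mathbf A_0\|^2=p_m-N\lesssim\varepsilon$.

Write $\Pi\mathbf A_m=\sum_j\rho_j\mathbf Q_j$. The coordinates of $\Pi\mathbf A_0$ are independent standard Gaussian variables. Thus, for some $\Delta=\Delta(N,\delta)>0$ and small $\varepsilon$, the $\rho_j$ are pairwise at least $\Delta$ apart with probability at least $1-\delta/2$. Number the sources so that the $\rho_j$ decrease, and let $\mathbf D=\mathrm{diag}(\rho_j)$.

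At each frequency, the Hoffman–Wielandt inequality gives $\|\mathbf A_m-\widehat{\mathbf W}\mathbf D\widehat{\mathbf W}^H\|_F\le\|\mathbf A_m-\mathbf{WDW}^H\|_F$. Therefore

$$\Delta^2\chi\le\sum_{i,j}(\rho_i-\rho_j)^2P_{ij}=\|\widehat{\mathbf W}\mathbf D\widehat{\mathbf W}^H-\mathbf{WDW}^H\|^2\le4\|\mathbf A_m-\Pi\mathbf A_m\|^2 .$$

Markov's inequality and $q_m\lesssim r$ complete the proof. □

If computation is unrestricted, the logarithm can be removed from the required record length. We use medians of independent estimates [16].

**Proposition 3** *Under A1–A5, for every $T$ there is a paraunitary separator with $M$ taps such that*

$$\Pr(\chi\le\kappa_4r^{1/4})\ge1-\delta.$$

*Proof.* As $\chi\le N$, we may assume that $r$ is small. The ball $\mathcal B=\{\mathbf A\in\mathcal V:\|\mathbf A\|_\infty\le1\}$ has a $\frac14$-net $\mathcal B_0$, in its own norm, with at most $9^d$ elements. The supremum of the modulus of a bilinear form on $\mathcal B^2$ is at most twice its maximum on $\mathcal B_0^2$.

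Choose $m'\asymp M$ with $81^de^{-m'/8}\le\delta/3$. Since $ML\le T\sqrt r$, the record supplies independent estimates $\widehat{\mathbf C}$ of size $\asymp T$ and $\widehat{\mathbf C}_1,\dots,\widehat{\mathbf C}_{m'}$ of size $\asymp T/M$. For each $(\mathbf A,\mathbf A')\in\mathcal B_0^2$, take the median over $k$ of

$$\mathrm{Re}\,\langle[\mathbf A,\widehat{\mathbf C}],[\mathbf A',\widehat{\mathbf C}_k]\rangle .$$

Given $\widehat{\mathbf C}$, these variables are independent. By (6), their conditional variance is $\lesssim\|\widehat{\mathbf C}\|^2M/T$, and $\mathbb E\|\widehat{\mathbf C}\|^2\lesssim1+L^3/T$. By the Chebyshev and Hoeffding inequalities, a median is more than two standard deviations from the conditional mean with probability at most $e^{-m'/8}$. With probability at least $1-2\delta/3$, all the medians are thus at distance $\lesssim\sqrt r$ from their conditional means.

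These means differ from $\mathcal L$ by the bilinear form $\mathrm{Re}\langle[\mathbf A,\mathbf E],[\mathbf A',\mathbf C]\rangle$. By (7), the squared Frobenius norm of its matrix has mean $\lesssim M^2/T\le\sqrt r$. So, with probability at least $1-\delta$, all the medians are at distance $\lesssim r^{1/4}$ from the values of $\mathcal L$.

Let $\mathcal L'$ be a bilinear form that best fits the medians in maximum norm on $\mathcal B_0^2$. Then $|\mathcal L'-\mathcal L|\lesssim r^{1/4}$ on $\mathcal B^2$. Maximize (4), with $\mathcal L'$ in place of $\mathcal L$, over paraunitary filters with $M$ taps. Comparison with $\mathbf W$, followed by (5), gives

$$r^{1/4}\gtrsim\sum_i\|\widehat{\mathbf Q}_i-\Pi\widehat{\mathbf Q}_i\|^2=N-\sum_{i,j}P_{ij}^2 .$$

The matrix $(P_{ij})$ is doubly stochastic, hence a convex combination of permutation matrices. Thus $\sum_{i,j}P_{ij}^2\le\max_\pi\sum_jP_{\pi(j)j}=N-\chi$, and the result follows. □

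Propositions 1 and 3 give the threshold. Fix $N$, $B\ge B_0$ and $\gamma\le\gamma_0$, and let $M\le L$ and $T$ vary. *The crosstalk can be made to tend to zero in probability, uniformly under A1–A5, if and only if $T/(M^{1/2}L^{3/2})\to\infty$.*

The exact order of the crosstalk is left open between this threshold and the condition of Proposition 2. The upper bounds also take the paraunitary FIR model as given, and do not include the error of an estimated prewhitening filter.

### 5.2. Specific cases

We keep $B\ge B_0$ and $\gamma\le\gamma_0$.

#### 5.2.1. Instantaneous mixtures

For $M=1$ the logarithm is a constant, and the minimax crosstalk is of order $\min(1,\,1/T+L^3/T^2)$ for every $T$. A record may therefore contain many independent blocks of length $L$ and still be too short. In the worst case, of order $\sqrt L$ such blocks are needed even to identify a single rotation angle.

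#### 5.2.2. i.i.d. sources

For i.i.d. sources and noise of memory at most $M$, we can take $L=M$. A record of order $M^2\log(2M)$ then suffices for any fixed accuracy in polynomial time. The crosstalk is $\lesssim M/T$ once $T\gtrsim M^3$. The proof of Proposition 1 shows that the term $M/T$ is unavoidable for i.i.d. sources. We do not claim that the second term of (1) is necessary for them.

#### 5.2.3. Estimation of the trispectrum

By (6), $\mathbf C$ can be estimated with mean squared error $\lesssim L^3/T$. The length $L^3$ is necessary, even when a source is observed directly.

**Proposition 4** *There is an absolute $\eta>0$ with the following property. Let $L\to\infty$ and $T=o(L^3)$. For any trispectrum estimator based on $T$ samples of one source, the probability of an $L^2$ error exceeding $\eta$ tends to one in the worst case over sources satisfying A1, A3 and A5.*

*Proof.* Use the Volterra sources and put $\eta=24^{-2}\beta\mu^3/4$. For regular $J$, (13) and (14) show that the array $24^2c(-\tau_1,-\tau_2,-\tau_3,0)/(\beta\mu^3)$, restricted to $\mathcal T_1\times\mathcal T_2\times\mathcal T_3$, is within $1/4$ of $J$ in $\ell^2$. By Parseval's equality, a trispectrum error of at most $\eta$ therefore yields an estimate with $\|\widehat J-J\|\le1/2$.

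A ball of radius $1/2$ has no more prior mass than the centered one. By the chi-square Chernoff bound, this mass is at most $e^{-\ell^3/4}$. Since $\mathbb Ev(n)^2\le2$, the capacity of the Gaussian channel (9) bounds the mutual information between $J$ and the samples by $T$. Fano's inequality gives

$$\Pr\big(\|\widehat J-J\|\le1/2\big)\le4(T+\log2)/\ell^3\longrightarrow0,$$

and Lemma 4(a) completes the proof. □

In the range $M^{1/2}L^{3/2}\ll T\ll L^3$, the sources can thus be separated uniformly over the class, although their trispectra cannot be estimated uniformly.
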